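# How far can more users lower the price of certifying envy-freeness?

Claude

*Autonomous unpublished manuscript*

**Abstract.** To certify that a recommender system is envy-free, an auditor must show people recommendations that were meant for others. Existing audits place this burden on a few users for a long time. We determine how much is gained by spreading it over $N$ users. We obtain the minimax duration and the minimax per-user cost of the audit, up to universal constants and jointly in all its parameters, and we give one algorithm that attains both. For $(\epsilon,\gamma,\lambda)$-envy-freeness at fixed confidence, put $L=\log\frac1{\lambda\gamma}$. The cost falls like $1/N$ down to $L/\epsilon$, then only like $1/\log N$, and it stops at $L/\sqrt\epsilon$. No audit, however large, slow or adaptive, can guarantee all its participants a loss of smaller order.

## 1 Introduction

A personalized recommender system is envy-free when nobody would be better served by someone else's recommendations. Do, Corbett-Davies, Atif and Usunier (2022) showed how to certify this property online while keeping every user's utility close to what the system normally provides. Their algorithm AUDIT certifies that all but a fraction $\lambda$ of users $\epsilon$-envy at most a fraction $\gamma$ of the others. It enrolls about $1/\lambda$ users. In the worst case, and up to logarithms, its guarantee asks each of them for at least $1/(\gamma\epsilon^2)$ rounds and allows a loss of $1/(\gamma\epsilon)$.

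These guarantees do not depend on the size of the platform, so they do not benefit from it either. A platform has many users, but each one interacts a limited number of times, and preferences are stable only for a while. What limits an audit is therefore what it asks of one person. In an A/B test, this burden can be reduced to a single round by enrolling enough people. We ask whether the same holds for envy.

Two difficulties arise. The first is that an auditor need not find an envious user. Pooling many histories can reveal that envy exists, even when each history is too short to say anything about its owner. The second is that a cautious auditor can explore for a long time at little cost, by continuing only with the policies that look good. Lower bounds for a fixed number of observations per person say nothing about such an auditor.

The paper has two results. **(1)** We give an audit whose duration and cost decrease with the number of participants, and whose duration does not deteriorate when their utilities are small. **(2)** We prove matching lower bounds for all adaptive audits. The main step shows that evidence against envy can only be collected at the risk of harming someone. Together, the results give the minimax duration and cost of the problem of Do et al., for both their exact and their probabilistic criterion.

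Sec. 2 reviews earlier work and Sec. 3 sets up the problem. Sec. 4 contains the algorithm and the theorems, which are proved in App. A.

## 2 Related work

**Auditing for envy.** The model, the criteria and the conservative constraint are those of Do et al. (2022), who prove upper bounds only. We know of no published lower bound for their problem. Li et al. (2026) study the number of noisy queries needed to find an envy-free allocation of indivisible goods, which is a different task.

**Multi-armed bandits.** Conservative constraints come from regret minimization (Wu et al. 2016; Garcelon et al. 2020), as does the device of playing the baseline first to build a budget. Nouli, Sentenac and Schiffer (2026) give upper bounds for best-arm identification under a regret budget. Imbens et al. (2026) test whether any arm exceeds a threshold. Our screening step abandons unpromising arms early, as in the search for a biased coin (Chandrasekaran and Karp 2014; Jamieson, Haas and Recht 2016). Lee and Valiant (2021) use this idea, and the amplification of weak coins, to estimate a fraction of positive coins. Their adaptive lower bound counts the total number of tosses. Ours concern the most affected individual.

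**Populations of parameters.** Polynomial estimators and moment-matching priors are standard tools (Lepski, Nemirovski and Spokoiny 1999; Wu and Yang 2019). They have been applied to binomial mixtures with a fixed number of trials (Tian, Kong and Valiant 2017; Kania, Wasserman and Balakrishnan 2025).

The closest result is due to Carpentier et al. (2021). They show that the smallest of $N$ Gaussian means, when it is shared by a fraction $p\le1/2$ of them, can be estimated at the minimax rate $\log^2(1/p)/\log^{3/2}N$. This is the Gaussian, fixed-design counterpart of the value of $H$ in the third row of Table 1, and our pooling step adapts their Chebyshev statistic. Their model has no adaptivity and no losses, so it has no counterpart of our cost bounds.

## 3 Audits with a panel of users

### 3.1 Framework

There are $M$ users, and user $m$ has a policy $\pi^m$. Showing $\pi^{m'}$ to $m$ yields a reward in $[0,1]$ with unknown mean $u^m(\pi^{m'})$. Reward distributions are fixed, and rewards are independent given the policies shown.

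We say that $m$ *$\epsilon$-envies* $m'$ if $u^m(\pi^{m'})>u^m(\pi^m)+\epsilon$. The system is *envy-free* if nobody $0$-envies anybody.

**Definition 3.1** (Do et al. 2022). A user is *$(\epsilon,\gamma)$-envious* if they $\epsilon$-envy more than $\gamma M$ users. The system is *$(\epsilon,\gamma,\lambda)$-envy-free* if at most $\lambda M$ users are $(\epsilon,\gamma)$-envious.

Put $\bar\lambda=(\lfloor\lambda M\rfloor+1)/M$ and $\bar\gamma=(\lfloor\gamma M\rfloor+1)/M$. The criterion fails exactly when at least $\bar\lambda M$ users each $\epsilon$-envy at least $\bar\gamma M$ users. We then call the system *unfair*. The exact criterion of Do et al. is the case $\lambda=\gamma=0$.

### 3.2 Valid audits

An audit first selects a *panel* of $N\le M$ users, possibly at random. In each of $T$ rounds, it shows every panel member $m$ some user's policy $\pi^{k^m_t}$. This choice may be randomized and may depend on all past observations of the whole panel. At the end, the audit *certifies* or *rejects*. We call $T$ its *duration*. The loss of user $m$ after $t$ rounds is
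$$R^m_t=\sum_{i\le t}\big(u^m(\pi^m)-u^m(\pi^{k^m_i})\big).$$

A verdict is wrong if it certifies an unfair system or rejects an envy-free one. An audit is *correct* if, on every system, its verdict is wrong with probability at most $\delta$. It is *valid* if, on every system, with probability at least $1-\delta$ the verdict is not wrong and the conservative constraint holds:
$$R^m_t\le\alpha\,t\,u^m(\pi^m)\qquad\text{for all panel members }m\text{ and all }t\le T.\tag{1}$$
These are the guarantees that AUDIT provides. The *cost* of an audit is the smallest number that, on every system, bounds $\max_{m,t}R^m_t$ with probability at least $1-\delta$.

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line, and we assume
$$0<\epsilon\le\tfrac18,\qquad\bar\lambda,\bar\gamma\le\tfrac18,\qquad0<\delta\le\tfrac1{20},\qquad0<\alpha\le1.$$

## 4 Optimal certification

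### 4.1 The complexity of the problem

In an unfair system, $\epsilon$-envy occurs in at least a fraction $p=\bar\lambda\bar\gamma$ of all pairs of users. Let
$$L=\log\frac1p,\qquad\ell=\log\frac1\delta,\qquad K=\frac{\ell}{Np},\qquad G=K+\log\frac N\delta,$$
$$s=\min\Big\{\frac L{\sqrt\epsilon},\ \max\Big\{L,\log\frac N\ell\Big\}\Big\},\qquad w=\frac{L^2}{\epsilon s^2},\qquad D=K+s.$$
Here $K$ is the number of policies each participant must try if the panel is to meet enough envious pairs. The optimal audit asks each participant for $O(D)$ sequential tests, each of resolution about $1/w$. The answer is expressed through
$$\boxed{\,H=Dw^2,\qquad B=\min\{H,\sqrt{HG}\}.\,}$$

### 4.2 The DUEL algorithm

Put $\beta=B/H$ and $v=\min\{400w,1/\epsilon\}$, and let $C_0$ be a large universal constant. Each panel member has an estimate $\hat\mu$ of their own utility, computed in step 1 below.

**Duels.** A *comparison* of $\pi^{m'}$ for user $m$ takes two rounds. It shows $\pi^m$ and then $\pi^{m'}$, and observes rewards $r$ and $r'$. It then draws independent Bernoulli variables $\xi,\xi'$ with means $(r+\hat\mu)/4$ and $(r'+\hat\mu)/4$, and returns $X=\xi'-\xi$.

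A *duel* repeats this comparison until the sum of the $X$'s reaches $\pm b$, where $b=\lceil12\hat\mu v\rceil$. Its outcome $Y\in\{-1,1\}$ is the sign of that sum.

Each user is allowed $q$ duels, with $q$ set below, and $n_{\max}=100q\lceil64b^2/\hat\mu\rceil$ comparisons. A user who would need more *times out*. Users who finish or time out return to their own policy.

> **Algorithm 1: DUEL**
>
> 1. **Warm-up.** Draw the panel uniformly at random. Show each member their own policy for $T_0=\lceil C_0B/\alpha\rceil$ rounds. Set $\hat\mu=\min\{1,2\bar r+\beta\}$, where $\bar r$ is that member's average reward.
>
> 2. **Screening, if $s<20L$.** Let $k=\lceil64K\rceil$, $d=\lceil24L\rceil$ and $q=80(k+d)$. Each member runs $k$ trials. A trial draws $m'$ uniformly from all $M$ users and plays duels with $\pi^{m'}$. It is dropped as soon as more than a quarter of its outcomes so far are $-1$. It ends with an *alarm* if it survives $d$ duels. The score $Z_m$ is the number of alarms, or $k$ after a timeout. Reject if $\sum_mZ_m\ge Nkp/8$, and certify otherwise.
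>
> 3. **Pooling, if $s\ge20L$.** Let $q=d=\lfloor s/8\rfloor$. Write $f(\phi)=\mathsf T_d(1+2\phi)=\sum_{j=0}^df_j\phi^j$, where $\mathsf T_d$ is the Chebyshev polynomial. Each member draws one $m'$ uniformly and plays $d$ duels with $\pi^{m'}$. The score is $Z_m=\sum_jf_jY_1\cdots Y_j$, or $0$ after a timeout. Reject if $\sum_mZ_m>3N$, and certify otherwise.

### 4.3 Analysis

**Theorem 1.** *Suppose that $N=M$ or $N\ge16\ell/\bar\lambda$. Then:*

- *DUEL is valid.*
- *Its duration is at most $C(H+B/\alpha)$.*
- *With probability at least $1-\delta$, $R^m_t\le CB\,u^m(\pi^m)$ for all $m$ and $t$. In particular, its cost is at most $CB$.*

The condition on $N$ ensures that the panel of an unfair system is likely to contain envious users. The panel of AUDIT has the same order as this threshold.

**Theorem 2.** *Consider any correct audit, with any panel size $N\le M$ and any duration.*

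- *On some envy-free system, with probability at least $1/2$, some user is shown other users' policies at least $cH$ times.*
- *On some envy-free system, with probability greater than $\delta$, some user ends with a loss of at least $cB$.*
- *If the audit is valid, its duration is at least $c(H+B/\alpha)$.*

Hence **the minimax duration is $\Theta(H+B/\alpha)$ and the minimax cost is $\Theta(B)$**, and one algorithm attains both. The lower bounds also hold for an auditor who knows all the policies and may recommend any item.

| Panel size | $H$ | $B$ |
|---|---|---|
| $N\le\frac1{pL}$ | $\dfrac1{Np\,\epsilon^2}$ | $\dfrac1{Np\,\epsilon}$ |
| $\frac1{pL}\le N\le\frac1p$ | $\dfrac L{\epsilon^2}$ | $\dfrac L\epsilon$ |
| $L\le\log N\le\frac L{\sqrt\epsilon}$ | $\dfrac{L^4}{\epsilon^2\log^3N}$ | $\dfrac{L^2}{\epsilon\log N}$ |
| $\log N\ge\frac L{\sqrt\epsilon}$ | $\dfrac L{\sqrt\epsilon}$ | $\dfrac L{\sqrt\epsilon}$ |

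*Table 1: Orders of $H$ and $B$ for $\delta=1/20$.*

### 4.4 Consequences for the full audit

**Exact criterion.** For $\lambda=\gamma=0$ and $N=M$, the minimax duration and cost are
$$\Theta\Big(M\log\frac1\delta\cdot\Big(\frac1{\epsilon^2}+\frac1{\alpha\epsilon}\Big)\Big)\qquad\text{and}\qquad\Theta\Big(\frac M\epsilon\log\frac1\delta\Big).$$
The duration bound of Do et al. has an additional factor $\log M$ at fixed confidence, and it divides the term in $\alpha$ by the user's own utility. Neither is necessary.

**Probabilistic criterion.** Users and time can be exchanged one for one until $N$ is about $1/(\lambda\gamma L)$. At that point, the factor $1/\gamma$ in the bounds of AUDIT has become a logarithm. Further gains require enormous panels. For fixed $\lambda,\gamma,\delta$, a duration of $\epsilon^{-2+a}$ needs $\exp(\Omega(\epsilon^{-a/3}))$ users, and it is unattainable as $\epsilon\to0$ if $a>3/2$. The role of the pooling step is mainly to show that these limits are exact. We have not optimized constants.

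*Remark.* Validity does not require a rejection to name an envious pair, and the last row of Table 1 depends on this. In the systems of App. A.3, draw each coin uniformly from $\{0,2\epsilon\}$. A correct audit then rejects with probability at least $0.9$. Any pair it names has posterior probability at least $1/(1+(1+4\epsilon)^T)$ of showing no envy. Naming a pair with error at most $\delta$ therefore needs $T\ge1/(2\epsilon)$, whatever $N$ is.

## 5 Conclusion

We determined the optimal duration and per-user cost of an audit for envy-freeness as a function of the number of participants. Enrolling more users removes the polynomial dependence on $1/\gamma$. It does little for the dependence on $\epsilon$, and some individual loss is unavoidable. Like those of Do et al., our results assume stationarity and permit the rejection of any system that has some envy. We do not address drifting preferences, or audits that must accept systems with a little envy.

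## References

- Carpentier, A.; Delattre, S.; Roquain, E.; and Verzelen, N. 2021. Estimating minimum effect with outlier selection. *Annals of Statistics*. arXiv:1809.08330.
- Chandrasekaran, K.; and Karp, R. 2014. Finding a most biased coin with fewest flips. *COLT*.
- Do, V.; Corbett-Davies, S.; Atif, J.; and Usunier, N. 2022. Online certification of preference-based fairness for personalized recommender systems. *AAAI*. arXiv:2104.14527.
- Garcelon, E.; Ghavamzadeh, M.; Lazaric, A.; and Pirotta, M. 2020. Improved algorithms for conservative exploration in bandits. *AAAI*.
- Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA*.
- Imbens, G.; Masoero, L.; Rakhlin, A.; Richardson, T. S.; and Vijaykumar, S. 2026. Demonstration experiments. arXiv:2603.06941.
- Jamieson, K.; Haas, D.; and Recht, B. 2016. On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037.
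- Kania, L.; Wasserman, L.; and Balakrishnan, S. 2025. Testing random effects for binomial data. arXiv:2504.13977.
- Lee, J. C. H.; and Valiant, P. 2021. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*. arXiv:1904.09228.
- Lepski, O.; Nemirovski, A.; and Spokoiny, V. 1999. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.
- Li, Z.; Ling, Y. H.; Scarlett, J.; and Suksompong, W. 2026. Envy-free allocation of indivisible goods via noisy queries. arXiv:2602.06361.
- Nouli, G.; Sentenac, F.; and Schiffer, M. 2026. SHPRR: an algorithm for pure exploration under constrained regret. arXiv:2610.39837.
- Tian, K.; Kong, W.; and Valiant, G. 2017. Learning populations of parameters. *NeurIPS*.
- Wu, Y.; Shariff, R.; Lattimore, T.; and Szepesvári, C. 2016. Conservative bandits. *ICML*.
- Wu, Y.; and Yang, P. 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*.

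## A Proofs

### A.1 Preliminaries on duels

We have $p\le1/64$, $L>4$ and $1\le w\le v\le1/\epsilon$. Since $L=\log(KN/\ell)\le K+\log N$, we have $s\le G$ and $D\le2G$. Therefore
$$Dw\le2B,\qquad\beta\ge\frac1{2w},\qquad\beta B=G\ \text{ whenever }\beta<1.\tag{2}$$
Because $\hat\mu\ge\beta$, we get $\hat\mu v\ge1/2$, and so $b\le14\hat\mu v$. In both modes $q\le CD$. Hence
$$qb\le C\hat\mu B,\qquad n_{\max}\le C\hat\mu H.\tag{3}$$

**Lemma 3.** *Fix a panel member $m$, let $\mu=u^m(\pi^m)$, and let $C_0\ge20$. With probability at least $1-2e^{-2G}$,*
$$\max\{\mu,\beta\}\le\hat\mu\le5\max\{\mu,\beta\}.\tag{4}$$
*Conditionally on any warm-up satisfying (4), the following hold.*

1. *Duels with a given $\pi^{m'}$, run to completion, have i.i.d. outcomes. Their mean $\phi$ is at most $0$ if $m$ does not envy $m'$, and at least $\frac34\epsilon v$ if $m$ $\epsilon$-envies $m'$.*
2. *The first $q$ duels need more than $n_{\max}$ comparisons with probability at most $e^{-48q}$.*
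3. *With probability at least $1-e^{-2G}$, $R^m_t\le C_1\mu B$ for all $t$. The constant $C_1$ is universal and does not depend on $C_0$.*

*Proof.* If $\beta=1$, then $\hat\mu=1$ and (4) holds. Otherwise, Bernstein's inequality and (2) give
$$\mathbb P\big(|\bar r-\mu|>(\mu+\beta)/2\big)\le2e^{-T_0\beta/10}\le2e^{-2G}.$$
Outside this event, $\mu\le2\bar r+\beta\le3\mu+2\beta$, which gives (4).

Let $a=(\mu+\hat\mu)/4$ and $a'=(u^m(\pi^{m'})+\hat\mu)/4$ be the means of $\xi$ and $\xi'$. Then $\hat\mu/4\le a\le\hat\mu/2$ and $a'\le1/2$.

*Part 1.* By the gambler's ruin formula,
$$\frac{1+\phi}{1-\phi}=\Big(\frac{a'(1-a)}{a(1-a')}\Big)^b.$$
This is at most $1$ if $a'\le a$. Under $\epsilon$-envy, it is at least $(1+\epsilon/(2\hat\mu))^b\ge1+6\epsilon v$. Since $\epsilon v\le1$, this gives $\phi\ge\frac34\epsilon v$.

*Part 2.* Consider a $\pm1$ walk with drift $\vartheta$. By Wald's identity, its mean time to move a distance $j$ is $j\tanh(j\operatorname{artanh}|\vartheta|)/|\vartheta|\le j^2$. For $\vartheta=0$ it equals $j^2$.

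A duel ends once its walk has moved by $2b$, and $\mathbb P(X\ne0)\ge a(1-a')\ge\hat\mu/8$. From any state, it therefore ends within $32b^2/\hat\mu$ comparisons on average. By Markov's inequality, each stretch of $\lceil64b^2/\hat\mu\rceil$ comparisons completes a duel with conditional probability at least $1/2$. Finally, $\mathbb P(\mathrm{Bin}(100q,\frac12)<q)\le e^{-48q}$.

*Part 3.* A comparison loses at most $\mu$. If $\mu\le\beta$, then (3) and (4) bound the loss by $\mu n_{\max}\le C\mu\beta H=C\mu B$.

Suppose now that $\mu>\beta$, so that $\beta<1$. Put $x=\beta/\hat\mu\le1$. From $e^{\pm x}\le1\pm x+x^2$ and $2a\le\hat\mu$, we get
$$\log\mathbb Ee^{xX}\le x(a'-a)+x^2(a+a')\le-(x+x^2)(a-a')+x^2\hat\mu.$$
The loss of the comparison is $4(a-a')$. So if $R_{(j)}$ is the loss after $j$ comparisons, then
$$\exp\Big(x\sum_{i\le j}X_i+\frac{x+x^2}4R_{(j)}-x^2\hat\mu j\Big)$$
is a nonnegative supermartingale started at $1$. By Ville's inequality, it stays below $e^{2G}$ with probability at least $1-e^{-2G}$. We always have $\sum_{i\le j}X_i\ge-qb$. On this event, (2), (3) and (4) give
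$$R_{(j)}/4\le qb+\beta n_{\max}+2\hat\mu G/\beta\le C\hat\mu B\le5C\mu B.\qquad\square$$

### A.2 Proof of Theorem 1

By (3), the audit ends within $T_0+CH$ rounds. Since $Ne^{-2G}\le\delta^2$, both (4) and the loss bound of Lemma 3 hold for all members with probability at least $1-3\delta^2$. Take $C_0\ge C_1$. There is no loss during the warm-up, and afterwards $C_1\mu B\le\alpha\mu T_0$. Thus (1) holds.

If the system is unfair, the panel contains at least $\bar\lambda N/2$ users who are $(\epsilon,\gamma)$-envious, except with probability $\delta^2$. This is certain if $N=M$. Otherwise it follows from the Chernoff bound $e^{-\bar\lambda N/8}$, which holds for sampling without replacement (Hoeffding 1963).

Condition on the panel, with this property in the unfair case, and on warm-ups satisfying (4). The scores are then independent. We show that the verdict is wrong with probability at most $\delta^2$. This suffices, because $5\delta^2\le\delta$.

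**Screening.** Here $\epsilon v=1$. Let $Z'_m\le Z_m$ be the number of alarms that would occur without timeouts.

Suppose the system is unfair. A trial of an $(\epsilon,\gamma)$-envious user draws an $\epsilon$-envied policy with probability at least $\bar\gamma$. Each outcome is then $-1$ with probability at most $1/8$. The running frequency of $-1$ is a reverse martingale, so by Doob's inequality it ever exceeds $1/4$ with probability at most $1/2$. Hence $\sum_mZ'_m$ is a sum of independent Bernoulli variables with mean at least $Nkp/4$. It falls below $Nkp/8$ with probability at most $e^{-Nkp/32}\le\delta^2$.

Suppose the system is envy-free. By Hoeffding's inequality, a trial survives $j$ duels with probability at most $e^{-j/8}$. It therefore raises an alarm with probability at most $p^3$, and its number of duels $\tau$ satisfies
$$\mathbb Ee^{\tau/16}\le\frac{e^{1/16}}{1-e^{-1/16}}\le e^3.$$
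A timeout thus has probability at most $e^{3k-q/16}+e^{-48q}\le e^{-k}p^3$. Consequently
$$\mathbb Ee^{Z_m}\le(1+2p^3)^k+p^3\le e^{3kp^3}.$$
The probability of rejection is at most $\exp(3Nkp^3-Nkp/8)\le\delta^2$.

**Pooling.** Here $\epsilon v=400L^2/s^2$, $d\ge s/9$ and $N\ge\ell e^s$. All roots of $f$ are negative, so $f_j\ge0$ and $|Z_m|\le f(1)=\mathsf T_d(3)\le6^d$. Without timeouts, the score would have mean $f(\phi)$ given $m'$. Timeouts change this mean by at most $6^de^{-48d}\le1$.

We have $|f|\le1$ on $[-1,0]$, and on $[0,1]$,
$$f(\phi)=\cosh\big(2d\operatorname{arsinh}\sqrt\phi\big)\ge\tfrac12e^{1.7d\sqrt\phi}.$$
Under $\epsilon$-envy, $\sqrt\phi\ge17L/s$, so $f(\phi)\ge p^{-3}/2$. The average score therefore has mean at most $2$ on an envy-free system, and at least $p^{-2}/4-2\ge4$ on an unfair one. By Hoeffding's inequality, the verdict is wrong with probability at most
$$\exp\big(-N/(2\cdot36^d)\big)\le\exp(-\ell e^{s/2}/2)\le\delta^2.\qquad\square$$

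### A.3 The hard systems

There are $J=\lfloor1/\bar\gamma\rfloor$ items, so $J-1\ge3/(4\bar\gamma)$. Split the users into $J$ classes, each of size at least $\bar\gamma M$. The policy of class $j$ always recommends item $j$. Choosing a policy is thus the same as choosing an item.

Rewards are Bernoulli, with mean $1/2$ on a user's own item. A *coin* $i$ is a pair made of a user and another item, and its mean reward is $1/2+\theta_i$. To *toss* the coin is to show that item to that user. The system is envy-free if all $\theta_i\le0$. It is unfair if at least $\bar\lambda M$ users have a coin with $\theta_i=2\epsilon$.

Suppose a coin has been tossed $n$ times, and let $S$ be its number of ones minus its number of zeros. Its likelihood is proportional to
$$\Lambda(\theta)=(1+2\theta)^{(n+S)/2}(1-2\theta)^{(n-S)/2}.$$
For any audit, a transcript $h$, consisting of the panel, choices, rewards and verdict, has probability
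$$\mathbb P_\theta(h)=g(h)\prod_i\Lambda_i(\theta_i),\tag{5}$$
where $g$ does not depend on $\theta$. The same holds for partial transcripts.

Theorem 2 will follow from the next statement, which is proved in App. A.5.

**Proposition 4.** *For every correct audit, there is a hard system with all $\theta_i\in[-\min\{1/4,2/w\},0]$ on which, with probability at least $1/2$, some user loses at least $cDw$.*

For small panels, a standard change of measure is enough.

**Lemma 5.** *If all $\theta_i=-\epsilon$, then with probability at least $1/2$ a correct audit gives some user more than $k_0=K/(500\epsilon^2)$ tosses.*

*Proof.* Suppose not. Modify the audit so that it stops and rejects just before any user would exceed $k_0$ tosses. It still certifies this system with probability at least $0.45$, and any unfair system with probability at most $\delta$.

Pick $\bar\lambda M$ users at random, and raise one random coin of each to $2\epsilon$. The resulting system is unfair. By data processing, the Kullback–Leibler divergence from the original transcript law to the new one is at least $0.45\ell-\log2\ge\ell/5$.

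Each coin is raised with probability $\bar\lambda/(J-1)\le2p$, and each toss of a raised coin contributes at most $48\epsilon^2$ to the divergence. By the chain rule, the average divergence is at most $96p\epsilon^2Nk_0<\ell/5$. This is a contradiction. $\square$

### A.4 Evidence against envy requires a risk of harm

In this subsection, assume $s\ge40$. Set
$$d=\lfloor s/40\rfloor,\qquad\rho=\frac1{8w},\qquad\theta(z)=-\epsilon-\rho\sin^2(z/2)\quad(z\in\mathbb C).$$
Define $y>0$ by $\theta(\mathrm iy)=2\epsilon$. Equivalently, $\sinh(y/2)=\sqrt{3\epsilon/\rho}=\sqrt{24}\,L/s$. Concavity of $\operatorname{arsinh}$ gives $4L/s\le y\le\min\{5,10L/s\}$. Hence
$$\tfrac15\le dy\le\tfrac L4,\qquad\tfrac18\le\tfrac\rho\epsilon\le50d^2.\tag{6}$$

**The two priors.** For $-d<j\le d$, define nodes and weights by
$$z_j=\frac{\pi j}d,\qquad W(z)=\frac1{\cosh y-\cos z},\qquad V=\sum_jW(z_j),\qquad\omega_j=\frac{W(z_j)}V.$$
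For real $z$, we have the Poisson kernel expansion $\sinh(y)W(z)=\sum_{k\in\mathbb Z}e^{-|k|y+\mathrm ikz}$. Summing it over the nodes gives $\sum_j(-1)^j\omega_j=1/\cosh(dy)$. Writing $[x]$ for the point mass at $x$, let
$$\nu_0=\sum_j\omega_j[\theta(z_j)],\qquad\sigma=\frac{[2\epsilon]}{\cosh(dy)}-\sum_j(-1)^j\omega_j[\theta(z_j)],\qquad\nu_1=\nu_0+\frac\sigma2.$$
Both $\nu_0$ and $\nu_1$ are probability measures. The first is supported on $[-\epsilon-\rho,-\epsilon]$, which lies within the range of Proposition 4. The second puts mass
$$\kappa=\frac1{2\cosh(dy)}\ge\frac{p^{1/4}}2$$
on $2\epsilon$.

For a small constant $\zeta$, put $B_0=\zeta d/\rho$ and $n_0=\zeta d/\rho^2$. A coin with parameter $\theta$ that is tossed $n$ times is *harmless* if $n|\theta|\le B_0$. Its data $(n,S)$ are *regular* if
$$n\le B_0/\epsilon\qquad\text{and}\qquad|S|\le33\sqrt{d\max\{n,n_0\}}.$$

Ordinary moment matching compares the two priors only for $n=O(n_0)$. Part 3 of the next lemma goes further. It says that $\nu_1$ explains any regular data essentially as well as the harmless part of $\nu_0$ does.

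**Lemma 6.** *There is a universal $\zeta\in(0,1/64]$ such that:*

1. *$\int\Lambda\,\mathrm d\nu_1\ge\frac12\int\Lambda\,\mathrm d\nu_0$ for all data;*
2. *$\int\Lambda\,\mathrm d\nu_1=\int\Lambda\,\mathrm d\nu_0$ if $n\le d$;*
3. *$\int\Lambda\,\mathrm d\nu_1\ge(1-e^{-200d})\int_{\{n|\theta|\le B_0\}}\Lambda\,\mathrm d\nu_0$ for regular data.*

*Proof.* Part 1 holds because $\nu_1\ge\nu_0/2$.

Let $F(z)=\Lambda(\theta(z))$, which is an even trigonometric polynomial of degree at most $n$. Define
$$\Psi(z)=\frac dV\cdot\frac{F(z)W(z)}{\sin(dz)}.$$
This function is $2\pi$-periodic. Modulo $2\pi$, its only possible poles are the nodes and $\pm\mathrm iy$. The residue at $z_j$ is $(-1)^j\omega_jF(z_j)$, and the residue at each of $\pm\mathrm iy$ is $-\Lambda(2\epsilon)/(2\cosh(dy))$. Thus
$$\int\Lambda\,\mathrm d\sigma=-\sum_{\text{one period}}\operatorname{Res}\Psi.\tag{7}$$
By periodicity, the sum in (7) is $\frac1{2\pi\mathrm i}$ times the integral of $\Psi$ over two oppositely oriented horizontal segments of length $2\pi$, at any heights $\pm\eta$ with $\eta>y$. If $n\le d$, then $\Psi=O(e^{-\eta})$ on these segments. Letting $\eta\to\infty$ proves part 2.

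For part 3, we need to bound $\Lambda$ at complex arguments. For real $\theta_0$ with $|\theta_0|\le1/4$ and any $u\in\mathbb C$,
$$|\Lambda(\theta_0+u)|\le\Lambda(\theta_0)\exp\big\{8|u|\,(|S|+n|\theta_0|+n|u|)\big\}.\tag{8}$$
To see this, apply $|1+x|\le\exp(\operatorname{Re}x+|x|^2/2)$ to each factor of $\Lambda(\theta_0+u)/\Lambda(\theta_0)$, with $x=\pm2u/(1\pm2\theta_0)$. The linear terms add up to $2(S-2n\theta_0)\operatorname{Re}u/(1-4\theta_0^2)$. The quadratic terms add up to at most $8n|u|^2$.

We will choose a large constant $\Gamma\ge80$, and then $\zeta$ so that $\Gamma\sqrt\zeta$ is small. The constants $c$ and $C$ below depend on neither.

**Case 1: $n\le\Gamma^2n_0$.** Use the segments at heights $\pm300$. On them, $|\theta(z)-\theta(0)|\le C\rho$ and $|W(z)|\le W(0)$. We also have $|\theta(0)|\le8\rho$, $\rho|S|\le33\Gamma\sqrt\zeta\,d$ and $n\rho^2\le\Gamma^2\zeta d$. For small $\Gamma\sqrt\zeta$, (8) therefore gives $|F(z)|\le e^dF(0)$. It follows that
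$$\Big|\int\Lambda\,\mathrm d\sigma\Big|\le\frac{2d\,e^d}{\sinh(300d)}\,\omega_0F(0)\le e^{-200d}\int\Lambda\,\mathrm d\nu_0,$$
which proves part 3 in this case.

**Case 2: $n>\Gamma^2n_0$.** Let $I=\int_{\{n|\theta|>B_0\}}\Lambda\,\mathrm d\nu_0$. It suffices to show that $|\int\Lambda\,\mathrm d\sigma|\le2I$. We use a smaller contour, which leaves only harmful nodes outside.

Put $\tau=\Gamma\sqrt{n_0/n}<1$. Since $n\le B_0/\epsilon=n_0\rho/\epsilon$, the definition of $y$ and (6) give
$$\epsilon\le\rho\tau^2/\Gamma^2,\qquad y\le4\tau/\Gamma,\qquad d\tau\ge\Gamma/20\ge4.$$
Every node with $|z_j|\ge\tau/2$ contributes to $I$, because
$$n|\theta(z_j)|\ge\frac{n\rho\tau^2}{4\pi^2}=\frac{\Gamma^2B_0}{4\pi^2}>B_0.$$
The interval $[\tau,2\tau]$ contains at least $d\tau/(2\pi)\ge\Gamma/130$ nodes. So one of them, say $z_*$ with weight $\omega_*$, satisfies
$$\omega_*F(z_*)\le130\,I/\Gamma.\tag{9}$$

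Let $x=z_*-\pi/(2d)\in[\tau/2,2\tau]$, and consider the square $|\operatorname{Re}z|,|\operatorname{Im}z|\le x$. It contains $\pm\mathrm iy$, since $y\le x/10$. The nodes outside it contribute at most $I$ to (7) in absolute value. On the right half of its boundary, we have three estimates.

- **$|\sin(dz)|\ge\frac14e^{d|\operatorname{Im}z|}$.** On the vertical side, the modulus equals $\cosh(d\operatorname{Im}z)$. On the horizontal sides it is at least $\sinh(dx)$, and $dx\ge2$.

- **$|W(z)|\le CW(z_*)$.** We have $1/W(z)=2\sin\frac{z+\mathrm iy}2\sin\frac{z-\mathrm iy}2$ and $|z\pm\mathrm iy|\ge0.9x$. Since $|\sin u|\ge2|u|/\pi$ when $|\operatorname{Re}u|\le\pi/2$, this gives $|1/W(z)|\ge c\tau^2$. On the other hand, $1/W(z_*)=6\epsilon/\rho+2\sin^2(z_*/2)\le3\tau^2$.

- **$|F(z)|\le F(z_*)\,e^{(d|\operatorname{Im}z|+1)/2}$.** On the disc $|z|\le3\tau$, we have $|\theta|\le C\rho\tau^2$ and $|\theta'|\le C\rho\tau$. Also $|z-z_*|\le2|\operatorname{Im}z|+2/d$. With $\theta_0=\theta(z_*)$, the exponent in (8) is therefore at most
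$$C\big(|\operatorname{Im}z|+\tfrac1d\big)\big(\rho\tau|S|+n\rho^2\tau^3\big)\le C\big(d|\operatorname{Im}z|+1\big)\big(33\Gamma\sqrt\zeta+\Gamma^2\zeta\big).$$
This gives the claim when $\Gamma\sqrt\zeta$ is small.

Together, these estimates give
$$|\Psi(z)|\le Cd\,\omega_*F(z_*)\,e^{-d|\operatorname{Im}z|/2}.$$
Since $\Psi$ is odd, this holds on the whole boundary. The integral of $e^{-d|\operatorname{Im}z|/2}$ along the boundary, with respect to arc length, is at most $8/d+4xe^{-dx/2}\le C/d$. By (9), the sum of the residues inside the square has modulus at most $CI/\Gamma$. We fix $\Gamma$ so that this is at most $I$. $\square$

### A.5 Proof of Proposition 4

**Step 1: the cases covered by Lemma 5.** That lemma gives a loss of at least $\max\{\epsilon,K/(500\epsilon)\}$. Since $w\le1/\epsilon$, this is at least $cDw$ whenever $K/s$ is bounded below by a constant. This covers three situations:

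- $K\ge s$;
- $N<16\ell p^{-1/4}$, because then $s=L$ and $K>p^{-3/4}/16\ge3L/64$;
- $\log(N/\ell)\le s<40$, because then $K\ge e^{-40}$.

If $s<40$ and $\log(N/\ell)>s$, then $s=L/\sqrt\epsilon$, so $\epsilon>1/100$. The same loss is again at least $c(K+40)/\epsilon\ge cDw$.

We may therefore assume that $s\ge40$, $K<s$ and $N\ge16\ell p^{-1/4}$. Then $B_0=8\zeta dw\ge cDw$.

Let $\mathbb P_0$ and $\mathbb P_1$ be the joint laws of the parameters and the transcript when the $\theta_i$ are i.i.d. from $\nu_0$ and $\nu_1$ respectively. Let $E$ be the event that every coin is harmless at the end of the audit. By averaging over $\theta$, it suffices to prove $\mathbb P_0(E)<1/2$. Suppose that $\mathbb P_0(E)\ge1/2$.

**Step 2: the audit rarely certifies under $\mathbb P_1$.** Each user independently has a coin at $2\epsilon$ with probability $1-(1-\kappa)^{J-1}$. Since $\kappa\ge11p$, we have $\kappa(J-1)\ge8\bar\lambda$, so this probability is at least $\max\{2\bar\lambda,\kappa\}$. By the Chernoff bound, the system is unfair except with probability $e^{-\kappa M/8}\le\delta$. Hence
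$$\mathbb P_1(\text{certify})\le2\delta.\tag{10}$$

**Step 3: few coins are tossed often.** Order the tosses within each round in a fixed way. Say that a coin becomes *long* at its $d$-th toss, and let $Q=\lfloor\ell e^{160d}\rfloor$. We claim that
$$\mathbb P_0(E\text{ holds and more than }Q\text{ coins are long})\le1/20.\tag{11}$$
If $\log(N/\ell)\le s$, the panel has at most $NJ\le\ell e^{2s}\le\ell e^{160d}$ coins, and there is nothing to prove.

Otherwise $w=1$ and $\rho=1/8$. A long coin with parameter $\theta(\pi)$ is then harmful, because its loss exceeds $d/8\ge B_0$. By (6), the prior mass of $\theta(\pi)$ is at least
$$\frac{W(\pi)}{2dW(0)}=\frac{\tanh^2(y/2)}{2d}\ge\frac1{242d^3}.$$
Each toss multiplies $\Lambda$ by a factor in $[1/2,3/2]$. After $d$ tosses, the posterior mass of $\theta(\pi)$ is therefore at least $3^{-d}/(242d^3)\ge e^{-10d}$.

By (5), the posterior is a product over coins. So at the moment a coin becomes long, this bound holds conditionally on the history and on the parameters of all earlier long coins. The probability in (11) is thus at most $(1-e^{-10d})^Q\le1/20$.

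**Step 4: few long coins are irregular.** Draw all potential tosses in advance, coded as $\pm1$. Fix $k\le Q$ and consider the $k$-th coin to become long, if there is one. Given the parameters and the history at that moment, its later tosses are i.i.d. with mean $2\theta_i$. Let $S'_j$ be the centered sum of the next $j$ of them.

By (6), $B_0/\epsilon\le50d^2n_0$. Apply Hoeffding's maximal inequality on the ranges $j\le2^an_0$, for $a=1,\dots,7d$. Except with probability $14de^{-225d}\le e^{-200d}$, we obtain
$$|S'_j|\le30\sqrt{d\max\{j,n_0\}}\qquad\text{for all }j\le B_0/\epsilon.$$
If this holds and the coin is harmless, its data are regular. Indeed, $n\le B_0/\epsilon$ because $|\theta_i|\ge\epsilon$. Moreover, $|S|\le d+2B_0+|S'_{n-d}|$, with $d\le\sqrt{dn}$ and $B_0\le\sqrt{dn_0}$.

The expected number of exceptions among the first $Q$ long coins is at most $\ell e^{-40}$. By Markov's inequality, there are more than $\ell/100$ of them with probability at most $1/20$.

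**Step 5: comparison of the two laws.** Let $\mathcal H$ be the set of transcripts that certify, have at most $Q$ long coins, and have at most $\ell/100$ irregular long coins. By correctness and Steps 3 and 4,
$$\mathbb P_0(\mathcal H\cap E)\ge\tfrac12-\delta-\tfrac1{10}\ge0.35.$$
For $h\in\mathcal H$, apply Lemma 6 to each factor in (5). We use part 2 for coins that are not long, part 3 for regular long coins, and part 1 for the rest. This gives
$$\mathbb P_1(h)\ge2^{-\ell/100}(1-e^{-200d})^Q\,g(h)\prod_i\int_{\{n_i|\theta|\le B_0\}}\Lambda_i\,\mathrm d\nu_0\ \ge\ \delta^{1/50}\,\mathbb P_0(\{h\}\cap E).$$
Summing over $\mathcal H$ yields $\mathbb P_1(\text{certify})\ge0.35\,\delta^{1/50}$. For $\delta\le1/20$ this exceeds $2\delta$, which contradicts (10). $\square$

### A.6 Proof of Theorem 2

**Exploration.** On the system of Proposition 4, each toss loses at most $2/w$. So with probability at least $1/2$, some user receives at least $n_1=\lceil cH\rceil$ tosses. This is the first claim.

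**Cost.** Proposition 4 proves the second claim whenever $B\le CDw$.

Suppose first that $\ell\le2\log(12N^2)$. Then $\log(N/\delta)\le C\max\{1,\log(N/\ell)\}$. If $\log(N/\ell)\le s$, it follows that $G\le CD$, and so $B\le CDw$. Otherwise $w=1$ and $B\le H=Dw$.

Suppose now that $\ell>2\log(12N^2)$, and let $\Delta=\min\{1/4,\sqrt{\ell/(12n_1)}\}$. Since $G\le K+2\ell$,
$$B\le Dw+\min\{H,\sqrt{2H\ell}\}\le Dw+Cn_1\Delta.$$
If $\Delta<2/w$, then again $B\le CDw$. Otherwise all parameters of the system of Proposition 4 lie in $[-\Delta,0]$. It remains to produce a loss of $n_1\Delta$ with probability greater than $\delta$.

Let $\mathbb P$ be the law of the audit on that system. To *switch* a user is to set all their coins to $-\Delta$. Let $\mathbb P^m$ be the law when only $m$ is switched, and let $A_m$ be the event that $m$ receives at least $n_1$ tosses.

Each toss of $m$ has $\chi^2$-divergence at most $6\Delta^2$ between the two laws. Stop the likelihood ratio $\mathrm d\mathbb P/\mathrm d\mathbb P^m$ at the $n_1$-th toss of $m$. Given the panel, its second moment under $\mathbb P^m$ is at most $(1+6\Delta^2)^{n_1}\le e^{\ell/2}$. By the Cauchy–Schwarz inequality,
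$$\mathbb P(A_m)^2\le e^{\ell/2}\,\mathbb P(m\in\text{panel})\,\mathbb P^m(A_m).$$
We have $\sum_m\mathbb P(A_m)\ge1/2$ and $\sum_m\mathbb P(m\in\text{panel})=N$. A second application of Cauchy–Schwarz gives
$$\sum_m\mathbb P^m(A_m)\ge\frac{e^{-\ell/2}}{4N}.$$

Now switch every user independently with probability $1/N$. A given panel member is the only switched member with probability at least $1/(eN)$, and the audit observes only the panel. Hence some switched user receives $n_1$ tosses with probability at least
$$\frac1{eN}\sum_m\mathbb P^m(A_m)>\frac{e^{-\ell/2}}{12N^2}>\delta.$$
By averaging, the same holds for some fixed set of switched users. That system is envy-free, and such a user loses at least $n_1\Delta$. The larger of this loss and the loss in Proposition 4 is at least $cB$, which proves the second claim.

**Duration.** The first claim gives $T\ge cH$. For a valid audit, the event in the second claim has probability greater than $\delta$, so it intersects the event (1). Every user's own utility is $1/2$, and therefore $\alpha T/2\ge cB$. Combining the two bounds gives $T\ge c(H+B/\alpha)$. $\square$
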